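\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Interventional effects with arbitrarily many, arbitrarily correlated mediators: a sharp threshold for efficient estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interventional effects measure how much of the effect of an exposure could be removed by shifting the distribution of a mediator. Chen et al.\ (2025) showed that a cross-fitted one-step estimator of such an effect is root-$n$ consistent and efficient when certain products of nuisance estimation errors are $o_P(n^{-1/2})$. When many mediators each contribute a little, this condition can be out of reach for every learner. We obtain the same conclusion with the estimation errors replaced by the approximation errors of large generalised linear models. The link can be any smooth increasing function, and the only condition on the features is a leverage bound that the analyst can enforce. We apply this result to logistic models with any number of bounded mediators and confounders, without sparsity, eigenvalue or distributional assumptions. There we find the minimax exponent, $\min(1,\Gamma)/2$, where $\Gamma$ is the smallest of four sums of approximation exponents. Efficient estimation is possible when $\Gamma>1$, and root-$n$ estimation is impossible when $\Gamma<1$. The efficient range includes models whose nuisance functions cannot be learned much faster than $n^{-1/6}$.
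\end{abstract}

\noindent\textbf{Keywords:} mediation, interventional effects, causal machine learning, collinearity, bias reduction, minimax rate

\section{Introduction}

Cohort studies now measure large panels of biomarkers that may lie on the pathway from an exposure to a disease. A natural question is how much of the excess risk in the exposed would disappear under a treatment acting on one of them. The biomarkers in such panels tend to be strongly correlated, and there is often no reason to expect that only a few of them matter.

Interventional effects (VanderWeele et al., 2014; Vansteelandt and Daniel, 2017) formalise this question, and Moreno-Betancur et al.\ (2021) tied their definition to a target trial. Efficient estimators based on machine learning were given by D\'iaz et al.\ (2021) and Liu et al.\ (2024). Chen et al.\ (2025) treated the estimand $\theta_k'$, for which a shift in one mediator is allowed to propagate to its descendants. Their main result, Theorem 4.2, states that the cross-fitted one-step estimator is asymptotically normal and efficient if several products of nuisance estimation errors are $o_P(n^{-1/2})$. For related functionals, such a condition cannot be improved when nothing is known about the nuisance functions except the accuracy of their estimates (Jin and Syrgkanis, 2025). It is nevertheless restrictive. For two logistic regressions with $p$ coefficients each and no sparsity, it requires $p=o(\sqrt n)$.

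Several methods go further by using more structure. Higher-order influence functions (Robins et al., 2008; Liu et al., 2017; Zhang et al., 2026), double cross-fitting (Newey and Robins, 2018) and minimax linear weights (Hirshberg and Wager, 2021) exploit a linear span or a convex class that captures the nuisance error. A logistic model in many variables is neither, and a linear correction leaves the bias due to the curvature of the link. For nonlinear estimating equations, Su et al.\ (2023) and Lin et al.\ (2024) reach $p$ of about $n^{2/3}$ under tail and eigenvalue conditions. Nearly linear dimension has been reached for smooth functionals in normal models (Koltchinskii and Zhilova, 2021) and, under moment conditions, for least squares projections (Chang and Kuchibhotla, 2026). Chen, Liu and Mukherjee (2024) allow $p\asymp n$ for covariates that are Gaussian or have independent components. In mediation analysis, Zhao et al.\ (2026) use a sparse single-index model, and Lahiry et al.\ (2026) allow $p\asymp n$ in linear models whose Gaussian mediator errors have known covariance. To our knowledge, no previous result gets past the product condition for nonlinear links when both the number of mediators and their joint distribution are unrestricted.

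We give such a result. Theorem~\ref{main} shows that $\theta_k'$ can be estimated efficiently whenever products of \emph{approximation} errors are $o(n^{-1/2})$. These errors refer to generalised linear models that extend any initial machine learning fits by up to about $n^{1-\epsilon}$ features. Theorem~\ref{minimax} applies this to logistic models on a Hilbert space, which include kernel logistic regression, and gives a lower bound that matches in the exponent. The main tool is Theorem~\ref{fit}, which removes the bias due to the link by giving the observations random complex weights. Its proof needs neither sub-Gaussian features nor control of the approximation error in the supremum norm. This is what makes it applicable to principal components and learned features.

Several ingredients are borrowed. Imaginary noise was used to remove bias in measurement error models by Stefanski (1989) and Novick and Stefanski (2002). Complex coefficients with positive real part are used to cancel higher-order errors in splitting methods (Castella et al., 2009; Hansen and Ostermann, 2009). Fitting each nuisance function on its own fold is due to Newey and Robins (2018). Our lower bound combines the random signs of Robins et al.\ (2009) with moment matching over an unknown design, as in Zeng et al.\ (2024) and Aronow and Lopatto (2026).

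Section 2 describes a motivating example and Section 3 defines the estimand. Section 4 constructs the estimator and gives its asymptotic properties. Section 5 establishes the sharp threshold, and Section 6 discusses limitations. All proofs are in the Supplementary Material.

\section{Motivating example: correlated metabolites}

Chen et al.\ (2025) analysed $n=978$ adolescents from the Longitudinal Study of Australian Children. The exposure was overweight or obesity, the outcome was high blood pressure, and the mediators were 70 metabolites, one of which marked inflammation. A regression on the whole panel has squared error of order $70/978\approx0.07$, whereas $n^{-1/2}\approx0.03$. The panel also contains totals, subfractions and ratios of the same lipids, so a well-conditioned covariance matrix is implausible. These two features motivate our assumptions. We do not reanalyse the data.

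\section{Defining the interventional effect}

\subsection{Notation}

We observe $n$ independent copies of $O=(W,A,Z,M_k,L,Y)\sim P$. Here $W$ contains the baseline confounders, $A\in\{0,1\}$ is the exposure and $Y$ is the outcome. The $K$ mediators $M=(Z,M_k,L)$ consist of a binary mediator of interest $M_k$, its causal ancestors $Z$ and its descendants $L$. For $a,m\in\{0,1\}$, let
\begin{gather*}
g_a=P(A=a\mid W),\qquad q_m=P(M_k=m\mid A=0,W),\qquad r_m=P(M_k=m\mid A=1,Z,W),\\
\mu_m=\E(Y\mid A=1,M_k=m,Z,W),\qquad u_m=\E(\mu_m\mid A=1,W).
\end{gather*}
Put $\alpha_a=1/g_a$, $\omega_m=1/r_m$ and $\eta=(\alpha,q,\omega,\mu,u)$.

For functions of $(Z,W)$ we write $\langle f,f'\rangle=\E(ff'\mid A=1)$ and $\|f\|^2=\langle f,f\rangle$, holding estimated functions fixed. Euclidean and Hilbert space norms are denoted by $|\cdot|$. The law $P$ and all dimensions may change with $n$, while $B\ge5$ and $\epsilon\in(0,1)$ are fixed. Our asymptotic statements hold along every sequence of laws satisfying the assumptions, and are therefore uniform.

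\subsection{Target estimand and identification}

The target trial assigns the exposure, draws $M_k$ from its distribution under no exposure given $W$, and lets $L$ respond. Under the causal assumptions of Moreno-Betancur et al.\ (2021), the mean outcome in this arm is given by Equation (1) of Chen et al.\ (2025). That formula integrates $b=\E(Y\mid A=1,M,W)$ over the conditional law of $L$, which yields $\mu_m$. Hence
\begin{equation}\label{theta}
\theta_k'=\E(q_0u_0+q_1u_1).
\end{equation}
This is the functional of D\'iaz et al.\ (2021) for the data with $L$ omitted. The interventional indirect effect is $\E(Y_1)-\theta_k'$, where $Y_1$ is the potential outcome under exposure. We study the statistical parameter \eqref{theta}.

\begin{assumption}[Positivity and bounded outcome]\label{pos}
Almost surely, $g_a\ge1/B$ and $r_m\ge1/B$ for all $a$ and $m$, and $|Y|\le B$.
\end{assumption}

\section{Efficient estimation}

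\subsection{Efficient influence function for $\theta_k'$}

In the efficient influence function of Chen et al.\ (2025, Theorem 4.1), the function $b$ cancels between the $Y$ and $L$ components. What remains is $D_P(O)=\varphi(O;\eta)-\theta_k'$, where
\[
\varphi(O;\eta)=\sum_{m=0}^1\Big[A\alpha_1q_m\big\{\one(M_k=m)\omega_m(Y-\mu_m)+\mu_m-u_m\big\}
+(1-A)\alpha_0u_m\big\{\one(M_k=m)-q_m\big\}+q_mu_m\Big].
\]
As they do, we call an estimator efficient if it attains the nonparametric bound $\var\{D_P(O)\}$.

\begin{lemma}[Second-order term]\label{rem}
Under Assumption~\ref{pos}, let $\bar\eta$ have bounded components, except that $\bar u$ need only be square integrable. Write $\Delta h=\bar h-h$ for each component $h$. Then
\begin{equation}\label{R}
\begin{split}
\E\varphi(O;\bar\eta)-\theta_k'=-\sum_m\E\big(&A\bar\alpha_1\bar q_mr_m\,\Delta\omega_m\Delta\mu_m+g_1\bar q_m\,\Delta\alpha_1\Delta u_m\\
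&+g_0u_m\,\Delta\alpha_0\Delta q_m+g_0\bar\alpha_0\,\Delta q_m\Delta u_m\big).
\end{split}
\end{equation}
\end{lemma}

Product conditions arise from applying the Cauchy--Schwarz inequality to \eqref{R}. This is wasteful if the two errors in a product are independent and nearly centred. We now construct nuisance estimators with that property.

\subsection{Estimation of nuisance functions in high dimensions}\label{sec-fit}

Each $h\in\{g_1,q_1,r_1,\mu_0,\mu_1\}$ is the regression of a bounded response $V$ on regressors $T$ within a subgroup. For $r_1$, for example, $V=M_k$, $T=(Z,W)$ and the subgroup is $A=1$. We approximate $h(t)$ by
\[
G\{f_0(t)+x(t)^\top\beta\}.
\]
The offset $f_0$ and the dictionary $x(t)\in\mathbb R^p$ can be obtained from a pilot sample by any method. For instance, $G(f_0)$ may be a SuperLearner fit, and $x$ may contain principal components of the mediators or of a learned representation.

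The inverse link $G:\mathbb R\to\mathbb R$ is a fixed smooth function with $\inf G'>0$ and with bounded derivatives of every positive order. The logistic and probit functions have this form after modification outside any chosen bounded interval. With $f=G^{-1}(h)$, the \emph{approximation error} is
\begin{equation}\label{approx}
\min_{\beta\in\mathbb R^p}\|f-f_0-x^\top\beta\|.
\end{equation}
The quantity to be estimated is $h$ in the case of $q$ and $\mu$, and $1/h$ or $1/(1-h)$ in the case of $g$ and $r$. By Assumption~\ref{pos}, it can be written as $\chi(f)$ for a fixed smooth function $\chi$ with compact support. We also choose an offset and a dictionary for each $u_m$, with $G$ the identity.

\begin{assumption}[Bounded leverage]\label{lev}
With probability tending to one, each offset and dictionary satisfies
\[
\sup_t|f_0(t)|\le B,\qquad \sup_t|x(t)|^2\le n^{1-\epsilon},\qquad B^{-1}I\preceq\E(xx^\top\mid A=1)\preceq BI .
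\]
Empty dictionaries are allowed.
\end{assumption}

This is a condition on the dictionary and not on the mediators. Section 5 shows that standardised leading principal components of bounded features always satisfy it.

\begin{lemma}[Complex weights]\label{wts}
For every $J\ge2$ there is a random variable $\kappa$, taking finitely many values in $\{z\in\mathbb C:0<|z|\le1,\ |\arg z|\le\pi/3\}$, such that $\E\kappa^j=0$ for $j=2,\dots,J$.
\end{lemma}

Take $J=\lceil8/\epsilon\rceil$. Observation $i$ receives the weight $\zeta_i=U_i^2\kappa_i$, where $U_i$ is uniform on $[0,1]$ and $\kappa_i$ is a copy of $\kappa$. All of these variables are independent of each other and of the data. The vanishing moments cancel the nonlinear terms in the contribution of each observation. The restriction on the argument keeps the estimating equation monotone.

To evaluate $G$ and $\chi$ at complex arguments, we smooth them. Let $\mathcal K$ be the inverse Fourier transform of a real, even, smooth, compactly supported function that equals one near zero. Put
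\[
\tau=n^{-\epsilon/4},\qquad G_n(z)=\tau^{-1}\int_{\mathbb R}G(y)\,\mathcal K\{(z-y)/\tau\}\,dy,
\]
and define $\chi_n$ in the same way. Let $\Pi$ be the Euclidean projection onto the strip $\mathcal S=\{z:|\Im z|\le\tau\}$, and let $C_0=9(\sup G')^2/\inf G'$. Write $x_i=x(T_i)$ and $z_i(\beta)=f_0(T_i)+x_i^\top\beta$. We define $\hat\beta\in\mathbb C^p$ as the solution of
\begin{equation}\label{ee}
\beta+\sum_ix_i\Big[\zeta_i\big\{G_n(\Pi z_i(\beta))-V_i\big\}+C_0\big\{z_i(\beta)-\Pi z_i(\beta)\big\}\Big]=0,
\end{equation}
where the sum is over the subgroup in one fold of the data. The estimate of $\chi(f)$ is
\[
\hat\chi(t)=\Re\chi_n\big[\Pi\{f_0(t)+x(t)^\top\hat\beta\}\big].
\]
Inside the strip, \eqref{ee} is a weighted quasi-score equation with a very small ridge penalty. Its left side is Lipschitz and strongly monotone, so it can be solved by damped fixed-point iteration.

\begin{theorem}[Removal of the bias due to the link]\label{fit}
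Suppose that Assumption~\ref{pos} holds and that the fold has size of order $n$. Fix an offset and a dictionary that satisfy the bounds in Assumption~\ref{lev}, and let $\delta$ be the approximation error \eqref{approx}. For all large $n$, Equation \eqref{ee} has a unique solution, $\hat\chi$ is uniformly bounded, and
\[
\hat\chi-\chi(f)=\xi+\rho,\qquad \sup_t|\xi(t)|\le C\tau,\qquad \|\rho\|=O_P(\delta+n^{-1}).
\]
The random functions $\xi$ and $\rho$ depend only on this fold and its weights. For every fixed measure $Q$ of mass at most one with $\int xx^\top dQ\preceq B'I$, and every fixed $w\in L^2(Q)$,
\begin{equation}\label{weak}
\E\Big(\int w\,\xi\,dQ\Big)^2\le\frac{C(1+B')}{n}\int w^2\,dQ .
\end{equation}
All constants are uniform over $P$, $p$, the offset and the dictionary.
\end{theorem}

Thus, apart from a term of the size of the approximation error, every weighted average of $\hat\chi$ is root-$n$ consistent. This holds even if $\hat\chi$ itself converges very slowly.

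\subsection{One-step estimator for $\theta_k'$}

\subsubsection{Implementation}

\begin{enumerate}
\item Split the data at random into seven folds whose sizes differ by at most one.
\item Use the first fold as the pilot sample, to choose all offsets and dictionaries.
\item Apply Section~\ref{sec-fit} to estimate $(\alpha_0,\alpha_1)$ on the second fold, $q_1$ on the third, $(\omega_0,\omega_1)$ on the fourth and $(\mu_0,\mu_1)$ on the fifth. Put $\hat q_0=1-\hat q_1$.
\item Among the exposed in the sixth fold, regress $\hat\mu_m(Z,W)$ on the dictionary for $u_m$ by ordinary least squares, using its offset. Call the result $\hat u_m$.
\item Evaluate $\varphi(O_i;\hat\eta)$ on the seventh fold.
\item Repeat Steps 2--5 for each cyclic rotation of the folds. Let $\hat\theta_k'$ and $\hat\sigma^2$ be the mean and the sample variance of the $n$ resulting values.
\end{enumerate}

\subsubsection{Asymptotic properties}

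Let $\delta_g,\delta_q,\delta_r,\delta_\mu,\delta_u$ be bounded deterministic sequences such that the approximation errors \eqref{approx} for $g,q,r,\mu,u$ are $O_P(\delta_g),\dots,O_P(\delta_u)$. Step 4 uses $\hat\mu$ as its response, so we take $\delta_u\ge\delta_\mu$ unless the dictionaries for $u$ are empty. Define
\[
\bar\delta=\max(\delta_g,\delta_q,\delta_r,\delta_\mu,\delta_u),\qquad
R_n=\delta_r\delta_\mu+\delta_g\delta_u+\delta_g\delta_q+\delta_q\delta_u .
\]

\begin{assumption}[Products of approximation errors]\label{prod}
$\bar\delta\to0$ and $R_n=o(n^{-1/2})$.
\end{assumption}

\begin{theorem}\label{main}
Under Assumptions~\ref{pos} and~\ref{lev},
\begin{equation}\label{expansion}
\hat\theta_k'-\theta_k'=\frac1n\sum_{i=1}^nD_P(O_i)+O_P\big\{R_n+n^{-1/2}(\tau+\bar\delta)\big\}.
\end{equation}
If Assumption~\ref{prod} also holds and $\var\{D_P(O)\}$ is bounded away from zero, then
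\[
\hat\sigma^2-\var\{D_P(O)\}=o_P(1),\qquad \sqrt n\,(\hat\theta_k'-\theta_k')/\hat\sigma\to N(0,1)\quad\text{in distribution}.
\]
\end{theorem}

With empty dictionaries, $\hat\theta_k'$ is the usual one-step estimator up to negligible smoothing, and Assumption~\ref{prod} is the usual product condition. It then corresponds to Assumption 2 of Chen et al.\ (2025), expressed through $\mu$ and $u$ instead of their $b$, $s$, $u$ and $v$. Adding a dictionary for $g$, $q$, $r$ or $\mu$ can only decrease \eqref{approx}. It may raise the estimation error to order $\sqrt{p/n}$, but that error does not enter $R_n$.

For example, if the models for $g$, $q$ and $r$ are correct, then $R_n=0$. The estimator is then root-$n$ consistent whatever the outcome regressions are. It is efficient if $\mu$ and $u$ are approximated consistently at any rate. Both statements allow as many as $n^{1-\epsilon}$ coefficients, up to a constant factor.

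\subsection{Efficient estimation for $\theta_k$ and $\theta_{all}$}

Chen et al.\ (2025) consider two further estimands. The first, $\theta_k$, ignores effects on descendants. It equals \eqref{theta} when $Z$ contains all mediators other than $M_k$, so Theorem~\ref{main} applies directly.

The second, $\theta_{all}$, shifts all mediators jointly. For this estimand, redefine
\[
\mu=\E(Y\mid A=1,M,W),\qquad u=\E(\mu\mid A=0,W),\qquad \omega=\frac{P(A=0\mid M,W)}{P(A=1\mid M,W)},
\]
and assume that both probabilities are at least $1/B$. Then $\theta_{all}=\E u$, with uncentred influence function $A\alpha_0\omega(Y-\mu)+(1-A)\alpha_0(\mu-u)+u$ (Tchetgen Tchetgen and Shpitser, 2012). Iterated expectation gives the second-order term
\[
-\E(A\bar\alpha_0\,\Delta\omega\Delta\mu+g_0\,\Delta\alpha_0\Delta u).
\]
Estimate $\omega$ from the regression of $A$ on $(M,W)$, and carry out Step 4 among the unexposed. The proof of Theorem~\ref{main} then applies with $R_n=\delta_\omega\delta_\mu+\delta_g\delta_u$.

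\section{Application to logistic models with arbitrarily many mediators}

Let $Y$ be binary, and let $W$ and $Z$ take values in the unit ball of $\ell^2$. This covers any number $d$ of variables with values in $[-1,1]$, after division by $\sqrt d$. Put $\Phi=(1,W)/\sqrt2$ for functions of $W$, and $\Phi=(1,Z,W)/\sqrt3$ for functions of $(Z,W)$. We say that $f$ has \emph{exponent} $\gamma\in(0,1]$ if $|f|\le B$ and
\begin{equation}\label{expo}
\inf_{\beta}\big\{\|f-\Phi^\top\beta\|^2+\lambda|\beta|^2\big\}\le B\lambda^\gamma\qquad\text{for all }\lambda\in(0,1].
\end{equation}
This is the standard approximation condition for kernel methods (Steinwart and Christmann, 2008). It says that little of $f$ lies along principal components with very small variance. It does not restrict the number of nonzero coefficients or the eigenvalues.

Let $\mathcal M(\gamma)$ consist of all laws for which the logits of $g_1$, $q_1$ and $r_1$ have exponents $\gamma_g$, $\gamma_q$ and $\gamma_r$, and for which both $\mathrm{logit}\,\mu_m$ and $u_m$ have exponent $\gamma_\mu$. Nothing else is assumed about the distribution of $(W,Z,L)$. Define
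\[
\Gamma=\min(\gamma_r+\gamma_\mu,\ \gamma_g+\gamma_\mu,\ \gamma_g+\gamma_q,\ \gamma_q+\gamma_\mu).
\]

We use zero offsets and take $G$ to be the logistic function on $[-B,B]$. Let $(\hat\lambda_j,\hat v_j)$ be the eigenpairs of the empirical second moment operator of $\Phi$ among the exposed in the pilot fold. The dictionary is
\begin{equation}\label{pca}
x=\big(\hat\lambda_j^{-1/2}\,\hat v_j^\top\Phi:\ \hat\lambda_j\ge n^{-1+\epsilon}\big).
\end{equation}
The resulting estimator does not use the exponents.

\begin{theorem}[Sharp threshold and minimax exponent]\label{minimax}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Uniformly over $\mathcal M(\gamma)$,
\[
\hat\theta_k'-\theta_k'=O_P\big(n^{-1/2}+n^{-(1-\epsilon)\Gamma/2}\big).
\]
If $(1-\epsilon)\Gamma>1$, Assumptions~\ref{pos}--\ref{prod} hold (with a larger $B$), so $\hat\theta_k'$ is efficient and Theorem~\ref{main} justifies Wald intervals.
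\item[(b)] If $\Gamma\le1$, there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal M(\gamma)}
P\big(|\tilde\theta-\theta_k'|\ge c\,n^{-(1+\epsilon)\Gamma/2}\big)\ge\tfrac12,
\]
where the infimum is over all estimators, including randomised ones.
\end{enumerate}
\end{theorem}

The submodel with constant $\mu$ rules out rates faster than $n^{-1/2}$. Since $\epsilon$ is arbitrary, the minimax exponent is $\min(1,\Gamma)/2$.

The nuisance functions themselves are much harder to estimate. Let $Z$ record one of $N\asymp n^{1/(1+\gamma)}$ equally likely categories, and let a regression take the values $1/2\pm cN^{-\gamma/2}$ on them. Its logit has exponent $\gamma$, and the sample carries bounded Kullback--Leibler information about each sign. By Assouad's lemma, every learner has worst-case error of order at least $n^{-\gamma/(2+2\gamma)}$. The product of two such rates is never $o(n^{-1/2})$. When all exponents are slightly above $1/2$, each rate is close to $n^{-1/6}$, and yet $\theta_k'$ is estimated efficiently.

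The proof of (b) also shows that the power of $n$ in Assumption~\ref{lev} cannot exceed one. With leverage of order $n^{1+\epsilon}$, uniformly consistent estimation is impossible even when all approximation errors are zero.

\section{Discussion}

We have shown that efficient inference for interventional effects does not require accurate estimates of the nuisance functions. It is enough that they are well approximated by generalised linear models whose leverage is polynomially smaller than $n$. The leverage bound can be enforced, so the result applies to any number of mediators with any correlation structure. In the logistic models of Section 5, the resulting exponent is optimal.

The results have limitations. The boundary $\Gamma=1$ is undecided, and the minimax rate is determined only up to a factor $n^{o(1)}$. The link must be specified, the outcome must be bounded, and $M_k$ must be binary. The model $\mathcal M(\gamma)$ gives $u$ and $\mu$ the same exponent, and we have not determined what can be gained when $u$ is more regular. Finally, our analysis is asymptotic and its constants grow as $\epsilon$ decreases. We have not studied performance in samples of the size described in Section 2.

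\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.} 1, 75--86.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Castella, F., Chartier, P., Descombes, S. and Vilmart, G. (2009). Splitting methods with complex times for parabolic equations. \emph{BIT} 49, 487--508.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, T., Vansteelandt, S., Burgner, D., Mansell, T. and Moreno-Betancur, M. (2025). Causal machine learning for high-dimensional mediation analysis using interventional effects mapped to a target trial. arXiv:2504.15834.

Chen, X., Liu, L. and Mukherjee, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

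D\'iaz, I., Hejazi, N. S., Rudolph, K. E. and van der Laan, M. J. (2021). Nonparametric efficient causal mediation with intermediate confounders. \emph{Biometrika} 108, 627--641.

Hansen, E. and Ostermann, A. (2009). High order splitting methods for analytic semigroups exist. \emph{BIT} 49, 527--542.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. \emph{Ann. Statist.} 49, 3206--3227.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Ann. Statist.} 49, 2577--2610.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

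Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Liu, R., Williams, N. T., Rudolph, K. E. and D\'iaz, I. (2024). General targeted machine learning for modern causal mediation analysis. arXiv:2408.14620.

Moreno-Betancur, M., Moran, P., Becker, D., Patton, G. C. and Carlin, J. B. (2021). Mediation effects that emulate a target randomised trial. \emph{Stat. Methods Med. Res.} 30, 1395--1412.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Novick, S. J. and Stefanski, L. A. (2002). Corrected score estimation via complex variable simulation extrapolation. \emph{J. Amer. Statist. Assoc.} 97, 472--481.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

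Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Robinson, S. M. (1992). Normal maps induced by linear transformations. \emph{Math. Oper. Res.} 17, 691--714.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.

Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Tchetgen Tchetgen, E. J. and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. \emph{Ann. Statist.} 40, 1816--1845.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

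VanderWeele, T. J., Vansteelandt, S. and Robins, J. M. (2014). Effect decomposition in the presence of an exposure-induced mediator-outcome confounder. \emph{Epidemiology} 25, 300--306.

Vansteelandt, S. and Daniel, R. M. (2017). Interventional effects for mediation analysis with multiple mediators. \emph{Epidemiology} 28, 258--265.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

Zhao, Y., Ping, S., Tu, W. and Li, F. (2026). Semiparametric causal mediation analysis with high-dimensional mediators: a sparse single-index model approach. arXiv:2611.41881.

}

\clearpage
\begin{center}{\Large SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
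\renewcommand{\theequation}{S\arabic{equation}}

Throughout, $n$ is large, and $c$ and $C$ are positive constants that may change from line to line. They depend only on $B$, $\epsilon$ and the fixed ingredients of the construction. An event is \emph{negligible} if its probability is $O(n^{-j})$ for every $j$, with constants of the same kind.

We use the following fact about Gram matrices. Let $X_i$ be at most $n$ independent random elements of a separable Hilbert space, with $|X_i|^2\le Cn^{1-\epsilon}$ and $\sum_i\E X_iX_i^\top\preceq CnI$. Then, for every fixed $c>0$,
\begin{equation}\label{gram}
\Big\{\Big|\sum_i(X_iX_i^\top-\E X_iX_i^\top)\Big|_{\rm op}>cn\Big\}\quad\text{is negligible.}
\end{equation}
This follows from Theorem 7.7.1 of Tropp (2015). For independent centred symmetric matrices $S_i$ with $|S_i|_{\rm op}\le R$ and $\sum_i\E S_i^2\preceq\mathsf V$, and with $v=|\mathsf V|_{\rm op}$, that theorem gives
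\[
P\Big\{\lambda_{\max}\Big(\sum_iS_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}\mathsf V}{v}\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big),\qquad t\ge\sqrt v+R/3 .
\]
Take $\mathsf V$ to be $Cn^{1-\epsilon}\sum_i\E X_iX_i^\top$ plus $n^{2-\epsilon}$ times a rank-one projection, and use both signs. The resulting bound is $Cn\exp(-cn^\epsilon)$. It does not involve the dimension, so it extends to Hilbert spaces by finite-dimensional approximation.

\section{Second-order term for $\theta_k'$ (proof of Lemma \ref{rem})}

Given $A=1$, $Z$ and $W$, the mean of $\one(M_k=m)\bar\omega_m(Y-\bar\mu_m)+\bar\mu_m-\bar u_m$ is
\[
-r_m\Delta\omega_m\Delta\mu_m+\mu_m-\bar u_m .
\]
The $m$th summand of $\varphi(O;\bar\eta)$ therefore has mean
\[
\E\big(-A\bar\alpha_1\bar q_mr_m\Delta\omega_m\Delta\mu_m-g_1\bar\alpha_1\bar q_m\Delta u_m-g_0\bar\alpha_0\bar u_m\Delta q_m+\bar q_m\bar u_m\big).
\]
Subtract $\E(q_mu_m)$ and use $\bar q_m\bar u_m-q_mu_m=\bar q_m\Delta u_m+u_m\Delta q_m$. Substituting $\bar u_m=u_m+\Delta u_m$ and $g_a\bar\alpha_a-1=g_a\Delta\alpha_a$ gives \eqref{R}. \qed

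\section{Existence of the weights (proof of Lemma \ref{wts})}

Consider the vectors $(\Re z^2,\dots,\Re z^J)$ as $z$ ranges over the stated set. Suppose that zero is not in their convex hull. By separation, there are real $c_2,\dots,c_J$, not all zero, with $\sum_jc_j\Re z^j\ge0$ on that set. Let $j$ be the smallest index with $c_j\ne0$. Letting $z\to0$ along rays gives $c_j\cos(j\vartheta)\ge0$ for all $|\vartheta|\le\pi/3$. The choices $\vartheta=0$ and $\vartheta=2\pi/(3j)$ then force $c_j=0$, a contradiction.

Hence some finitely supported law has $\E\Re\kappa^j=0$ for $j=2,\dots,J$. Averaging this law with its complex conjugate removes the imaginary parts. \qed

\section{Proof of Theorem \ref{fit}}

We compare \eqref{ee} with an auxiliary equation in which the model is correct. In that equation we introduce the noise one observation at a time, and show that each step leaves expectations almost unchanged.

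Let $\beta^\circ$ attain the minimum in \eqref{approx}, and put $f^\circ=f_0+x^\top\beta^\circ$. Since $f$ and $f_0$ are bounded, $|\beta^\circ|\le C$. Number the subgroup observations $1,\dots,n_1$, where $n_1\le n$. By Assumption~\ref{pos}, the subgroup has probability at least $c$, and the law of $T$ in the subgroup is equivalent to its law given $A=1$, with density ratio between $c$ and $C$. Thus \eqref{gram} shows that
\begin{equation}\label{design}
cnI\preceq\sum_ix_ix_i^\top\preceq CnI
\end{equation}
outside a negligible event. On that event we set $\xi=0$.

In Steps 1--4 we condition on subgroup membership and on regressors satisfying \eqref{design}. The errors $e_i=V_i-G\{f(T_i)\}$ are then independent, bounded and centred.

\paragraph{Step 1: monotonicity and stability.}
The function $\mathcal K$ is entire, and its moments of positive order on $\mathbb R$ vanish. For $|s|\le1$, the functions $y\mapsto\mathcal K(y+\ii s)$ integrate to one and decay faster than any power, uniformly in $s$. Hence $G_n$ and $\chi_n$ are entire and real on $\mathbb R$. By Taylor's theorem, they differ from $G$ and $\chi$ on $\mathbb R$ by $O(\tau^j)$ for every $j$. Also,
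\[
G_n'(t+\ii s)=\int G'(t-\tau y)\,\mathcal K(y+\ii s/\tau)\,dy=G'(t)+O(\tau)\qquad(|s|\le\tau).
\]
The same representation shows that $\chi_n$ and $\chi_n'$ are uniformly bounded on $\mathcal S$. Put $c_1=\inf G'/4$ and $C_1=2\sup G'$. Since $|\arg\zeta_i|\le\pi/3$, we have $\Re(\zeta_iG_n')\ge c_1|\zeta_i|$ and $|G_n'|\le C_1$ on $\mathcal S$.

Let $\Pi_i$ be the projection onto any nonempty closed convex subset of $\mathcal S$. For real $v_i$ and $\beta_0\in\mathbb R^p$, define
\[
\psi_i(z)=\zeta_i\{G_n(\Pi_iz)-v_i\}+C_0(z-\Pi_iz),\qquad
\Psi(\beta)=\beta-\beta_0+\sum_ix_i\psi_i\{z_i(\beta)\}.
\]
The map $\psi_i$ is a normal map in the sense of Robinson (1992). Given $z$ and $z'$, write $y_1=\Pi_iz-\Pi_iz'$ and $y_2=z-z'-y_1$. Projections onto convex sets satisfy $\Re(y_1\bar y_2)\ge0$. Integrating $G_n'$ along the segment between $\Pi_iz'$ and $\Pi_iz$ gives
\[
\Re\big[\{\psi_i(z)-\psi_i(z')\}\overline{(z-z')}\big]
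\ge c_1|\zeta_i||y_1|^2-C_1|\zeta_i||y_1||y_2|+C_0|y_2|^2
\ge\frac{c_1}4|\zeta_i||z-z'|^2 .
\]
The last inequality uses $|\zeta_i|\le1$ and $C_0\ge C_1^2/(2c_1)+c_1/2$. Therefore, with $y=\beta'-\beta$,
\begin{equation}\label{mono}
\Re\big[\bar y^\top\{\Psi(\beta')-\Psi(\beta)\}\big]\ge\mathcal Q(y):=|y|^2+\frac{c_1}4\sum_i|\zeta_i||x_i^\top y|^2\ge\Lambda|y|^2,
\end{equation}
where $\Lambda=1+(c_1/4)\lambda_{\min}(\sum_i|\zeta_i|x_ix_i^\top)$. A continuous strongly monotone map on a Euclidean space has exactly one zero. In particular, \eqref{ee} has a unique solution.

Suppose that $\Psi(\beta)=0$ and $\Psi(\beta')=d_0+\sum_{i\ge1}x_i|\zeta_i|^{1/2}d_i$, for a vector $d_0$ and scalars $d_i$. The left side of \eqref{mono} is at most $\mathcal Q(y)^{1/2}\{|d_0|\Lambda^{-1/2}+C(\sum_{i\ge1}|d_i|^2)^{1/2}\}$. Hence
\begin{equation}\label{stab}
|\beta'-\beta|\le\frac{|d_0|}{\Lambda}+C\Big(\frac1\Lambda\sum_{i\ge1}|d_i|^2\Big)^{1/2}.
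\end{equation}
By \eqref{gram} and \eqref{design}, the event $\{\Lambda<cn\}$ is negligible for small $c$. Since $\Lambda\ge1$, it follows that $\E\Lambda^{-j}\le C_jn^{-j}$ for every $j$.

\paragraph{Step 2: the auxiliary equations.}
Let $\Pi^t$ be the projection onto the closed disc with centre $f^\circ(t)$ and radius $\tau$. This disc lies in $\mathcal S$. For $l=0,\dots,n_1$, let $\beta^{(l)}$ be the zero of $\Psi$ with
\[
\beta_0=\beta^\circ,\qquad \Pi_i=\Pi^{T_i},\qquad v_i=G_n\{f^\circ(T_i)\}+e_i\one(i\le l).
\]
Then $\beta^{(0)}=\beta^\circ$. The discs make the residuals $G_n(\Pi_iz)-v_i$ bounded for all $z$, although $f^\circ$ may be large. Applying \eqref{stab} with $\beta'=\beta^\circ$ gives the crude bound $|\beta^{(l)}-\beta^\circ|\le C\sqrt n$.

\paragraph{Step 3: concentration.}
Change $U=(U_i)$ to $U'$, keeping the $\kappa_i$ and $e_i$ fixed. We have
\[
U_i^2-U_i'^2=2U_i(U_i-U_i')-(U_i-U_i')^2,\qquad U_i|\kappa_i|\le|\zeta_i|^{1/2}.
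\]
Since the residuals are bounded, \eqref{stab} gives
\[
|\beta^{(l)}(U')-\beta^{(l)}(U)|\le C\Lambda(U)^{-1/2}|U'-U|+C\sqrt n\,|U'-U|^2 .
\]
Let $X=F(\beta^{(l)})$ for a real $1$-Lipschitz function $F$. Then $X$ is Lipschitz in $U$, and $|\nabla_UX|\le C\Lambda^{-1/2}$ almost everywhere.

When $U_i=0$, the variable $X$ does not depend on $(\kappa_i,e_i)$. The Efron--Stein inequality for the independent blocks $(U_i,\kappa_i,e_i)$ therefore gives
\[
\var X\le\sum_i\E\big(X-X|_{U_i=0}\big)^2\le\sum_i\E\int_0^1(\partial X/\partial U_i)^2\,dU_i=\E|\nabla_UX|^2 .
\]
We pass to higher moments in the standard way (Aida and Stroock, 1994). Let $m_j$ and $m_j'$ be the $L^j$ norms of $X-\E X$ and $|\nabla_UX|$. For even $j$, apply the last inequality to $(X-\E X)^j$ and use H\"older's inequality. This gives
\[
m_{2j}^{2j}\le m_j^{2j}+j^2m_{2j}^{2j-2}(m_{2j}')^2,\qquad\text{so that}\qquad m_{2j}^2\le m_j^2+j^2(m_{2j}')^2 .
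\]
By induction, $m_j\le jm_j'$ for $j=2,4,8,\dots$. For these $j$, uniformly in $l$ and $F$,
\begin{equation}\label{conc}
\big\{\E|F(\beta^{(l)})-\E F(\beta^{(l)})|^j\big\}^{1/j}\le C_jn^{-1/2}.
\end{equation}
Now $|x(t)|n^{-1/2}\le\tau^2$. Applying Markov's inequality to real and imaginary parts shows that, uniformly in $t$ and $l$,
\begin{equation}\label{tail}
\big\{|x(t)^\top(\beta^{(l)}-\E\beta^{(l)})|>\tau/8\big\}\quad\text{is negligible.}
\end{equation}

\paragraph{Step 4: cancellation of the bias.}
For each $t$, consider the two functions
\[
F_t^1(\beta)=x(t)^\top(\beta-\beta^\circ),\qquad
F_t^2(\beta)=\chi_n\big[\Pi^t\{f_0(t)+x(t)^\top\beta\}\big]-\chi_n\{f^\circ(t)\}.
\]
Both are holomorphic and bounded by $C$ where $|F_t^1|<\tau$. Both are bounded by $Cn$ at every $\beta^{(l)}$. We prove by induction on $l$ that
\begin{equation}\label{bias}
|\E F_t^s(\beta^{(l)})|\le l\,n^{-3}\qquad\text{for all }t\text{ and }s=1,2 .
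\end{equation}
This is clear for $l=0$. Assume it for $l-1$ and fix $t$. By \eqref{tail} and a union bound, $|F_{t'}^1(\beta^{(l-1)})|\le\tau/4$ for all $t'\in\mathcal T=\{t,T_1,\dots,T_{n_1}\}$, outside a negligible event.

Let $\Psi_-$, $\beta_-$ and $\Lambda_-$ be the map, its zero and its monotonicity constant when $\zeta_l$ is set to zero. They are the same for stages $l-1$ and $l$, and they do not depend on $(\zeta_l,e_l)$. We have $\Lambda_-\ge\Lambda-Cn^{1-\epsilon}$, and \eqref{stab} gives $|\beta_--\beta^{(l-1)}|\le C|x_l|/\Lambda_-$. When $\Lambda_-\ge cn$, replacing $\beta^{(l-1)}$ by $\beta_-$ thus changes each $F_{t'}^1$ by at most $Cn^{-\epsilon}$. Consequently,
\[
\mathcal E=\big\{\Lambda_-\ge cn,\ \ |F_{t'}^1(\beta_-)|\le\tau/2\text{ for all }t'\in\mathcal T\big\}
\]
has negligible complement and is independent of $(\zeta_l,e_l)$.

On $\mathcal E$, give observation $l$ an arbitrary complex weight $z$ with $|z|<n^{\epsilon/2}$, and an error $e\in\{0,e_l\}$. The map becomes
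\[
\Psi_-(\beta)+z\,x_l\big[G_n\{\Pi_lz_l(\beta)\}-G_n\{f^\circ(T_l)\}-e\big].
\]
The added term has Lipschitz constant at most $C|z||x_l|^2\le Cn^{1-\epsilon/2}$. The map is therefore still strongly monotone and has a unique zero $\beta(z,e)$. Applying \eqref{stab} to $\Psi_-$ gives $|\beta(z,e)-\beta_-|\le C|z||x_l|/n$. Hence
\[
|F_{t'}^1\{\beta(z,e)\}|\le\tau/2+Cn^{-\epsilon/2}<\tau\qquad(t'\in\mathcal T).
\]
All projections thus act as the identity near this zero. There the map is jointly holomorphic in $(z,\beta)$, and its Jacobian in $\beta$ is invertible by strong monotonicity. By the implicit function theorem and uniqueness, $\beta(z,e)$ is holomorphic on $|z|<n^{\epsilon/2}$. Moreover,
\[
\frac{\partial\beta}{\partial z}(0,e)=-\{\nabla\Psi_-(\beta_-)\}^{-1}x_l\big[G_n\{z_l(\beta_-)\}-G_n\{f^\circ(T_l)\}-e\big],
\]
which is affine in $e$. Cauchy's estimates give
\[
F_t^s\{\beta(z,e)\}=\sum_{j\ge0}a_j(e)z^j,\qquad |a_j(e)|\le Cn^{-j\epsilon/2},
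\]
where $a_0$ does not depend on $e$ and $a_1$ is affine in $e$.

We have $\beta^{(l)}=\beta(\zeta_l,e_l)$ and $\beta^{(l-1)}=\beta(\zeta_l,0)$. Take expectations over the independent variables $\zeta_l$ and $e_l$. The terms with $2\le j\le J$ vanish, because $\E\zeta_l^j=\E U_l^{2j}\,\E\kappa^j=0$. The terms with $j\le1$ agree for the two stages, because $\E e_l=0$. The remaining terms total $O(n^{-(J+1)\epsilon/2})=O(n^{-4})$. Therefore
\[
|\E F_t^s(\beta^{(l)})-\E F_t^s(\beta^{(l-1)})|\le Cn^{-4}+Cn\,P(\mathcal E^c)\le n^{-3}
\]
for large $n$, uniformly in $l$ and $t$. This proves \eqref{bias}.

\paragraph{Step 5: conclusion.}
Put $\tilde\beta=\beta^{(n_1)}$ and $\xi(t)=\Re F_t^2(\tilde\beta)$. Then $|\xi|\le C\tau$, and $|\E\xi(t)|\le n^{-2}$ by \eqref{bias}. As a function of $\tilde\beta$, the integral $\int w\xi\,dQ$ has Lipschitz constant at most $C(B'\int w^2dQ)^{1/2}$. Inequality \eqref{weak} follows from \eqref{conc} with $j=2$, first conditionally and then after averaging over the regressors.

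It remains to bound $\rho=\hat\chi-\chi(f)-\xi$. By \eqref{tail} and \eqref{bias}, each $z_i(\tilde\beta)$ lies in its disc, outside a negligible event. The left side of \eqref{ee} at $\tilde\beta$ then equals
\[
\beta^\circ+\sum_ix_i\zeta_i\big[G_n\{f^\circ(T_i)\}-G\{f(T_i)\}\big].
\]
Apply \eqref{stab} to \eqref{ee}, and then Markov's inequality over the regressors. This gives
\[
|\hat\beta-\tilde\beta|\le\frac Cn+C\Big[\frac1n\sum_i\{f^\circ(T_i)-f(T_i)\}^2\Big]^{1/2}=O_P(\delta+n^{-1}),
\]
where the inequality holds outside a negligible event. With $\tilde z(t)=f_0(t)+x(t)^\top\tilde\beta$, write
\[
\rho=\big\{\hat\chi-\Re\chi_n(\Pi\tilde z)\big\}+\Re\big\{\chi_n(\Pi\tilde z)-\chi_n(\Pi^t\tilde z)\big\}+\big\{\chi_n(f^\circ)-\chi(f)\big\}.
\]
The first term has norm at most $C|\hat\beta-\tilde\beta|$. The second is bounded, and for each $t$ it vanishes outside a negligible event, so its norm is $O_P(n^{-1})$ by Fubini's theorem. The third has norm at most $C(\delta+n^{-1})$. Finally, $\hat\chi$ is bounded because $\chi_n$ is bounded on $\mathcal S$. \qed

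\section{Proof of Theorem \ref{main}}

Fix one rotation, and condition on a pilot fold for which the bounds in Assumption~\ref{lev} hold. We first show that every component $\hat h$ of $\hat\eta$ satisfies
\begin{equation}\label{dec}
\hat h-h=\xi_h+\rho_h,\qquad \|\xi_h\|=O_P(\tau),\qquad \|\rho_h\|=O_P(\delta_h+n^{-1}),\qquad \E\langle\xi_h,w\rangle^2\le\frac Cn\|w\|^2
\end{equation}
for every fixed $w$, where $\xi_h$ and $\rho_h$ depend on the same folds as $\hat h$. Here $\delta_\alpha=\delta_g$ and $\delta_\omega=\delta_r$. If the dictionary is empty, take $\xi_h=0$. For $\alpha$, $q$, $\omega$ and $\mu$, the claim is Theorem~\ref{fit}.

For $u_m$, let $x$ be its dictionary and $u^\circ$ its best approximation, and let sums run over the exposed in the sixth fold. Define the least squares operator
\[
Hy=x^\top\Big(\sum_ix_ix_i^\top\Big)^{-1}\sum_ix_iy_i .
\]
By \eqref{gram}, two bounds hold outside a negligible event. First, $\sum_ix_ix_i^\top\succeq cnI$. Second, the dictionary for $\mu_m$ has Gram matrix at most $CI$ under the measure $Q$ that puts mass $1/n$ at each $(Z_i,W_i)$. We set $\xi_u=0$ if either bound fails.

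The first bound gives $\|Hy\|^2\le Cn^{-1}\sum_iy_i^2$. By duality,
\[
\langle Hy,w\rangle=\frac1n\sum_iw_iy_i\qquad\text{with}\qquad\frac1n\sum_iw_i^2\le C\|w\|^2 .
\]
Here $w_i$ is the value at $W_i$ of a function that depends on the fold only through its values of $(A,W)$. Since $\hat u_m=u^\circ+H(\hat\mu_m-u^\circ)$, we can take
\[
\xi_u=H(\mu_m-u_m)+H\xi_\mu,\qquad \rho_u=(u^\circ-u_m)+H(u_m-u^\circ)+H\rho_\mu .
\]
Markov's inequality and $\delta_u\ge\delta_\mu$ give the bound on $\rho_u$. Given the values of $(A,W)$, the variables $\mu_m(Z_i,W_i)-u_m(W_i)$ are independent, bounded and centred. Hence $H(\mu_m-u_m)$ satisfies the last bound in \eqref{dec}. Its expected squared norm is at most $Cp/n\le Cn^{-\epsilon}$, because $H$ has rank $p\le Bn^{1-\epsilon}$. The term $H\xi_\mu$ has norm at most $C\tau$. It satisfies the last bound in \eqref{dec} by \eqref{weak}, applied conditionally on the sixth fold with the measure $Q$. This proves \eqref{dec}.

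Now apply Lemma~\ref{rem} with $\bar\eta=\hat\eta$. By Assumption~\ref{pos}, each term of \eqref{R} has the form $\langle w\Delta h,\Delta h'\rangle$ with $w$ bounded. In each term, $w$, $\Delta h$ and $\Delta h'$ depend on disjoint sets of folds, since no term contains both $\hat\mu$ and $\hat u$. Write
\[
\langle w\Delta h,\Delta h'\rangle=\langle\xi_h,w\Delta h'\rangle+\langle\xi_{h'},w\rho_h\rangle+\langle w\rho_h,\rho_{h'}\rangle .
\]
In the first two inner products the arguments are independent, so we condition on the second argument and use \eqref{dec}. For the third we use the Cauchy--Schwarz inequality. The sum is $O_P\{\delta_h\delta_{h'}+n^{-1/2}(\tau+\bar\delta)\}$. Hence the whole of \eqref{R} is $O_P\{R_n+n^{-1/2}(\tau+\bar\delta)\}$.

The function $\varphi$ is affine in $u$ with bounded coefficients. When $u$ is held at its true value, $\varphi$ is Lipschitz in its other, bounded, arguments. Thus $\varphi(\cdot;\hat\eta)-\varphi(\cdot;\eta)$ has $L^2(P)$ norm $O_P(\tau+\bar\delta)$. By Chebyshev's inequality, its centred average over the seventh fold is $O_P\{n^{-1/2}(\tau+\bar\delta)\}$. Averaging the seven rotations, weighted by fold size, proves \eqref{expansion}.

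Under Assumption~\ref{prod}, the remainder in \eqref{expansion} is $o_P(n^{-1/2})$. Since $D_P$ is uniformly bounded, the Lindeberg theorem applies to the leading term. The $L^2(P)$ bound above also gives $n^{-1}\sum_i\{\varphi(O_i;\hat\eta)-\varphi(O_i;\eta)\}^2=o_P(1)$, so $\hat\sigma^2$ is consistent. \qed

\section{Proof of Theorem \ref{minimax}}

\paragraph{Part (a).}
Bounded logits give Assumption~\ref{pos}. Put $\lambda=n^{-1+\epsilon}$ and $\Sigma=\E(\Phi\Phi^\top\mid A=1)$, and let $\hat\Sigma$ be the pilot estimate of $\Sigma$. The pilot fold contains at least $cn$ exposed subjects, outside a negligible event. Condition on the exposures and apply \eqref{gram} to $(\Sigma+\lambda I)^{-1/2}\Phi_i$. Outside a negligible event,
\begin{equation}\label{rel}
|v^\top(\hat\Sigma-\Sigma)v|\le\tfrac14\big(v^\top\Sigma v+\lambda|v|^2\big)\qquad\text{for all }v .
\end{equation}

If $v$ lies in the span of the retained eigenvectors, then $\lambda|v|^2\le v^\top\hat\Sigma v$. So \eqref{rel} gives $\frac35v^\top\hat\Sigma v\le v^\top\Sigma v\le\frac53v^\top\hat\Sigma v$. Also $|x|^2\le|\Phi|^2/\lambda\le n^{1-\epsilon}$. The dictionary \eqref{pca} therefore satisfies Assumption~\ref{lev}.

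If $v$ is orthogonal to that span, then $v^\top\hat\Sigma v\le\lambda|v|^2$, and \eqref{rel} gives $v^\top\Sigma v\le\frac53\lambda|v|^2$. Let $\beta_\parallel$ be the projection of an arbitrary $\beta$ onto the span. Then
\[
\|f-\Phi^\top\beta_\parallel\|^2\le2\|f-\Phi^\top\beta\|^2+4\lambda|\beta|^2 .
\]
By \eqref{expo}, a function with exponent $\gamma$ has approximation error at most $2\sqrt B\lambda^{\gamma/2}$. Hence $\bar\delta\to0$ and $R_n=O(\lambda^{\Gamma/2})$, and Theorem~\ref{main} proves (a).

\paragraph{Part (b): the family of laws.}
Choose a pair of exponents $(\gamma,\gamma')$, in the order listed in the definition of $\Gamma$, with $\gamma+\gamma'=\Gamma\le1$. In particular, $\gamma<1$. For a small constant $c_0$, put
\[
N=\lceil n^{1+\epsilon}\rceil,\qquad \delta=c_0N^{-\gamma/2},\qquad \delta'=c_0N^{-\gamma'/2}.
\]
Each subject belongs to a category $j\in\{1,\dots,N\}$. One of $Z$ and $W$ equals the $j$th unit vector and the other is zero. The variable $L$ is constant, and $Y=0$ when $A=0$.

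Category $j$ has parameters $s_j\in[1,2]$ and $\sigma_j,\sigma_j'\in\{-1,1\}$. Its probability is proportional to a mass $t_j$. The table gives this mass and the conditional probabilities within the category, with the index $j$ omitted and $p'=\frac12+\delta'\sigma'/s$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccccccc}
\toprule
$(\gamma,\gamma')$ & category in & $t$ & $g_1$ & $q_1$ & $r_1$ & $\mu_1$ & $\mu_0$\\
\midrule
$(\gamma_r,\gamma_\mu)$ & $Z$ & $2s+\delta\sigma$ & $1/2$ & $1/2$ & $s/t$ & $p'$ & $1/2$\\
$(\gamma_g,\gamma_\mu)$ & $W$ & $2s+\delta\sigma$ & $s/t$ & $1/2$ & $1/2$ & $p'$ & $1/2$\\
$(\gamma_g,\gamma_q)$ & $W$ & $2s+\delta\sigma$ & $1-s/t$ & $p'$ & $1/2$ & $3/4$ & $1/4$\\
$(\gamma_q,\gamma_\mu)$ & $W$ & $2s$ & $1/2$ & $1/2+\delta\sigma/(4s)$ & $1/2$ & $p'$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}
In every row, $t\in[1,5]$, and the unnormalised mass of each value of $(A,M_k,Y)$ is affine in $(s,\sigma,\sigma')$. Substitution in \eqref{theta} gives, again in every row,
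\begin{equation}\label{gap}
\theta_k'-\frac12=\frac{\sum_j\{\delta'\sigma_j'+\delta\delta'\sigma_j\sigma_j'/(2s_j)\}}{\sum_jt_j}.
\end{equation}

These laws belong to $\mathcal M(\gamma)$. Indeed, a function required to have exponent $\gamma''$ is a constant of size at most $\log3$, plus category effects of size at most $Cc_0N^{-\gamma''/2}$. If $\lambda\ge1/N$, fit only the constant in \eqref{expo}. If $\lambda<1/N$, fit the function exactly. In both cases the objective is at most
\[
3(\log3)^2\lambda+Cc_0^2N^{-\gamma''}\min(1,N\lambda)\le\{3(\log3)^2+Cc_0^2\}\lambda^{\gamma''}\le5\lambda^{\gamma''},
\]
provided that $c_0$ is small.

\paragraph{Two priors.}
Fix an integer $J>1/\epsilon$. Under the priors $\pi_+$ and $\pi_-$, the categories have independent parameters, generated as follows. Draw $X\sim\mathrm{Bin}(J,1/2)$ and an independent uniform sign $\sigma$. Put $s=1+X/J$ and $\sigma'=\pm(-1)^X\sigma$.

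The two priors give the same mean to every monomial $s^{i_1}\sigma^{i_2}(\sigma')^{i_3}$ of degree at most $J$. If $i_2+i_3$ is odd, both means are zero. If $i_2$ and $i_3$ are even, both equal $\E s^{i_1}$. If $i_2$ and $i_3$ are odd, the means are $\pm\E\{(-1)^Xs^{i_1}\}$. This is proportional to a $J$th difference of a polynomial of degree less than $J$, so it vanishes. On the other hand, $1/s=\int_0^1y^{X/J}dy$, so
\[
\E_\pm(\sigma\sigma'/s)=\pm2^{-J}\int_0^1(1-y^{1/J})^J\,dy\ne0 .
\]
Since $\gamma<1$, we have $N^{-1}\sum_j\sigma_j'=O_P(N^{-1/2})=o_P(\delta)$. By \eqref{gap} and the law of large numbers, there is $c>0$ such that
\begin{equation}\label{sep}
\pi_\pm\big\{\pm(\theta_k'-\tfrac12)\ge c\,\delta\delta'\big\}\to1 .
\end{equation}

\paragraph{The priors cannot be distinguished.}
Suppose that we observe independent Poisson counts for each category and each value of $(A,M_k,Y)$, with means $2n/N$ times the unnormalised masses. The total mean is at least $2n$, so the total count is at least $n$ with probability tending to one, uniformly in the parameters. Given the total, the observations in random order are an independent sample from $P$. It therefore suffices to show that the priors cannot be distinguished from the counts.

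In one category, let $\nu_v$ be the Poisson means, and put $\nu=\sum_v\nu_v\le10n/N$. A count vector $(n_v)$ has probability
\[
\sum_{l\ge0}\frac{(-\nu)^l}{l!}\prod_v\frac{\nu_v^{n_v}}{n_v!}.
\]
Terms with $l+\sum_vn_v\le J$ are polynomials of degree at most $J$ in $(s,\sigma,\sigma')$, so they have the same mean under both priors. The absolute values of the other terms, summed over all count vectors, total $\sum_{d>J}(2\nu)^d/d!\le C(n/N)^{J+1}$. The categories are independent. Hence the total variation distance between the two mixtures is at most
\[
CN(n/N)^{J+1}\le Cn^{1-\epsilon J}\to0 .
\]

For any estimator $\tilde\theta$, the test based on the sign of $\tilde\theta-1/2$ thus has error probabilities summing to at least $1-o(1)$. By \eqref{sep}, under one of the priors $|\tilde\theta-\theta_k'|\ge c\,\delta\delta'$ with probability at least $1/2-o(1)$. Since $\delta\delta'\asymp n^{-(1+\epsilon)\Gamma/2}$, this proves (b). \qed

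\medskip
To obtain the last claim of Section 5, use the first row of the table with $\delta$ and $\delta'$ fixed and small. The proofs of \eqref{sep} and of the total variation bound are unchanged, so no estimator is uniformly consistent. The dictionary $\sqrt N\,Z$ for $r$ and $\mu$, and the constant dictionary for $g$, $q$ and $u$, give zero approximation error. They satisfy Assumption~\ref{lev} except that $|x|^2=N$.

\end{document}
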